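# The Coherence Criterion Asymptotically Matches Kernel-PCA for Gaussian-Type Kernels and Random Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many kernel functions the on-line coherence criterion needs in order to be as accurate as kernel principal component analysis. The inputs are i.i.d. with a continuous positive density in fixed dimension $p\ge2$, the threshold tends to one, and the stream is long compared with the dictionary. Consider the Gaussian kernel on a cube, or a periodic kernel with spectrum proportional to $\exp(-b\|\xi\|^a)$. For every $\varepsilon>0$, with probability tending to one, a dictionary of $m$ elements is more accurate than the first $(1-\varepsilon)m$ principal axes. For twice differentiable periodic kernels whose spectrum is a positive nonincreasing function of a norm, the same holds up to a constant factor in the mean error. The periodic results rest on a sampling theorem for well-spread subsets of a Poisson sample, valid at every density above Landau's. This theorem also shows that a Fourier matrix with $N$ frequencies filling a dilated convex body and $(1+\varepsilon)N$ uniform random nodes has normalized least singular value $\exp(-\Theta((\ln N)^{1/p}))$. The constants are not explicit.**

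## I. Introduction

On-line kernel methods keep their model order under control by retaining a small dictionary of past inputs. The approximate linear dependence (ALD) criterion [2] tests each input against the span of the $m$ retained elements, at a cost quadratic in $m$. Its dictionary size can be bounded from the decay of the kernel eigenvalues [5]. Honeine, Richard and Bermudez [1], [3] proposed the coherence criterion, which only compares $m$ kernel values with a threshold $\mu_0$.

The benchmark for any such rule is kernel principal component analysis (kernel-PCA) [4], which gives the best subspace of each dimension. It was argued in [1] that the coherence criterion is itself a principal component technique, because it approximates an axis of eigenvalue $\lambda$ with squared error of order at most $(1-\mu_0)/\lambda$. For the Gaussian kernel, this bound is informative for only $(\ln m)^{O(1)}$ axes. We prove that, for random inputs and $\mu_0\to1$, the dictionary captures $(1-o(1))m$ axes. No subspace of dimension $m$ can do asymptotically better. The precise assumptions are in Theorems 2 and 3.

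Earlier results fall into two groups. Bounds based on the gaps between points [6], [7], including those for random points [8], lose a constant factor in the number of points. For Gaussian-type kernels, that factor appears in the exponent of the error. Factors close to one are known for selection methods that use determinants or eigenfunctions [9]–[11]. The coherence rule uses neither.

The obstacle is a classical one. Stable sampling of functions with spectrum $S$ requires density at least $|S|$ [12]. For an interval, any larger density suffices [13]. In several dimensions no density suffices, since the points may lie in the zero set of a band-limited function. Designed sets such as quasicrystals approach the critical density [14]. For $N$ frequencies, $N$ random points give almost sure injectivity [15], and $O(N\ln N)$ give good conditioning [16]. Related determinant asymptotics appear in [17]. Our Theorem 1 gives quantitative stability at every supercritical density. To our knowledge, it is new even for independent points.

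Section II fixes the setting. Section III shows that evenly spread subsets of a random sample have almost full numerical rank. Section IV derives the sampling theorem, and Section V applies it to the coherence criterion.

## II. Foundations of dictionary approximation in RKHS

Let $p\ge2$, and let $\mathcal U$ be the torus $\mathbb R^p/\mathbb Z^p$ or the cube $[0,1]^p$. The inputs $u_1,u_2,\dots$ are i.i.d. with a continuous positive density $w$. Let $\kappa$ be a unit-norm kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The coherence rule adds $u_n$ to the dictionary $\mathcal D$ if

$$\max_{v\in\mathcal D}|\kappa(u_n,v)|\le\mu_0 .$$

We call the admitted inputs *atoms*, and write $m$ for their number after $n$ inputs. Let $P_{\mathcal D}$ project onto the span of their kernel functions. The approximation error at $u$ is

$$\mathcal E(u)=\|(I-P_{\mathcal D})\kappa(\cdot,u)\|_{\mathcal H}^2=\sup\{f(u)^2:\ \|f\|_{\mathcal H}\le1,\ f=0\text{ on }\mathcal D\}.\tag{1}$$

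Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\Psi_1,\Psi_2,\dots$ be the eigenvalues and principal axes of $\int\kappa(\cdot,u)\otimes\kappa(\cdot,u)\,w(u)\,du$. Kernel-PCA with $N$ axes has mean error $\tau_N=\sum_{j>N}\lambda_j$, and

$$\int\mathcal E\,w=\sum_j\lambda_j\|(I-P_{\mathcal D})\Psi_j\|_{\mathcal H}^2\ \ge\ \tau_m.\tag{2}$$

We write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\mathbb T_L=\mathbb R^p/L\mathbb Z^p$, with $\mathbb T_\infty=\mathbb R^p$. Subsets of $\mathbb T_L$ are also viewed as periodic subsets of $\mathbb R^p$. Cubes are parallel to the axes. The symbol $|\cdot|$ denotes Euclidean length, volume or cardinality. Positive constants $c,C$ may change from line to line and never depend on $L$, $R$, $\mu_0$ or $n$. "With high probability" (w.h.p.) means with probability tending to one.

We use Bernstein's inequality in the following form. A finite exponential sum $F$ with frequencies in $[-b,b]^p$ satisfies $|F(x+iy)|\le\|F\|_\infty e^{2\pi b|y|_1}$.

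## III. Random samples for dictionary analysis

Fix a finite disjoint union $S_1$ of bounded half-open boxes, a number $0<\epsilon<|S_1|$, and a length $h$. Let $R$ be a large multiple of $h$, and divide $\mathbb T_R$ into cells of side $h$. A set $Y\subset\mathbb T_R$ is *sparse* if each cell contains at most $(|S_1|-\epsilon)h^p$ of its points.

### A. Regularized residual

Let $V\subset L^2(\mathbb T_R)$ be spanned by the $e_\xi$ with $\xi\in S_1\cap R^{-1}\mathbb Z^p$. Its reproducing kernel is $k_x=D(\cdot-x)$, where $D=R^{-p}\sum_\xi e_\xi$. As $R\to\infty$,

$$a:=\|k_x\|^2=R^{-p}\dim V\longrightarrow|S_1|.$$

For finite $Y$ and $\nu>0$, define

$$A_Y=\sum_{y\in Y}k_y\otimes k_y,\qquad v_{Y,\nu}(x)=\nu\langle(A_Y+\nu)^{-1}k_x,k_x\rangle .$$

Thus $\langle A_Yf,f\rangle=\sum_{y\in Y}|f(y)|^2$, and $v_{Y,\nu}$ is a regularized ALD residual. It takes values in $[0,a]$, increases with $\nu$, and has frequencies in $S_1-S_1$.

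Let $\varphi_\ell$ be the uniform probability density on the centered cube of side $\ell$. The first result is a local form of Landau's count, proved by a trace comparison in the manner of [18].

**Proposition 1:** For all $\nu,\gamma>0$ there is $\ell$ such that, for all large $R$ and all sparse $Y$, we have $\varphi_\ell*v_{Y,\nu}\ge\epsilon/4$ outside a set of volume $\gamma R^p$.

*Proof:* Put $g_y=(A_Y+\nu)^{-1}k_y$. Then

$$a-v_{Y,\nu}=\sum_{y\in Y}k_y\overline{g_y},\qquad \|g_y\|\le\sqrt a/\nu,\qquad c_y:=\int k_y\overline{g_y}\in[0,1].$$

The last bound holds because $A_Y\succeq k_y\otimes k_y$. Translation by $x$ changes $\varphi_\ell$ by at most $2\min(1,|x|_1/\ell)$ in $L^1$. The Cauchy–Schwarz inequality therefore gives

$$\big\|\varphi_\ell*(k_y\overline{g_y})-c_y\varphi_\ell(\cdot-y)\big\|_1\le\frac{2\sqrt a}{\nu}\Big(\int_{[-R/2,R/2]^p}|D(x)|^2\min(1,|x|_1/\ell)^2dx\Big)^{1/2}.$$

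Summing geometric series on each box of $S_1$ shows that $|D(x)|\le C\prod_i(1+|x_i|)^{-1}$ on this domain. By dominated convergence, the right side tends to zero as $\ell\to\infty$, uniformly in $R$.

For large $\ell$ and then large $R$, sparsity gives

$$\sum_yc_y\varphi_\ell(\cdot-y)\le(|S_1|-\epsilon)(1+2h/\ell)^p\le a-\epsilon/2 .$$

Since $|Y|\le|S_1|R^p$, we conclude that $\varphi_\ell*v_{Y,\nu}\ge\epsilon/2$ up to an error whose $L^1$ norm is an arbitrarily small multiple of $R^p$. Markov's inequality completes the proof. ■

This controls averages only, and at a scale that depends on $\nu$. We obtain pointwise control by comparing many values of $\nu$.

**Proposition 2:** For every $\gamma\in(0,1)$ there are $\gamma>\nu_1>\dots>\nu_J>0$ with the following property. For all large $R$ and all sparse $Y$, the function

$$\theta_Y(x)=\frac1J\,\#\{j:\ v_{Y,\nu_j}(x)<\nu_j^\gamma\}$$

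has mean at most $C_0\gamma$ over $\mathbb T_R$, where $C_0=2+8(|S_1|+1)/\epsilon$.

*Proof:* We start with a compactness fact. Consider exponential sums $F$ with frequencies in $S_1-S_1$ and $\|F\|_\infty\le|S_1|+1$. For each $\ell$ there is $c(\ell)>0$ such that, whenever $\sup_Q|F|\ge\epsilon/8$ on a cube $Q$ of side $\ell$,

$$|\{x\in Q:\ |F(x)|<c(\ell)\}|\le\gamma\ell^p.\tag{3}$$

Otherwise, Bernstein's inequality and Montel's theorem would give a limit of counterexamples. That limit would be a nonzero entire function vanishing on a subset of $\mathbb R^p$ of positive volume, which is impossible.

Set $J=\lceil1/\gamma\rceil$ and $\nu_0=\gamma$. Given $\nu_{j-1}$, let $\ell_j$ be the length that Proposition 1 provides for it. Then choose $\nu_j<\nu_{j-1}$ with $\nu_j^\gamma\le c(\ell_j)$.

The differences $d_j=v_{Y,\nu_{j-1}}-v_{Y,\nu_j}$ are nonnegative, and $\sum_j\int d_j\le aR^p$. Outside a set of points $z$ of volume at most $\gamma R^p+(8/\epsilon)\int d_j$, we have both

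$$\varphi_{\ell_j}*v_{Y,\nu_{j-1}}(z)\ge\epsilon/4\quad\text{and}\quad\varphi_{\ell_j}*d_j(z)\le\epsilon/8 .$$

At such $z$, inequality (3) applies to $v_{Y,\nu_j}$ on the cube of side $\ell_j$ centered at $z$. Integrating over $z$ yields

$$|\{v_{Y,\nu_j}<\nu_j^\gamma\}|\le2\gamma R^p+\frac8\epsilon\int d_j .$$

It remains to average over $j$. ■

### B. Numerical rank of sparse subsets

The next result holds for all sparse subsets at once. It is therefore unaffected by the dependence that a selection rule creates.

**Proposition 3:** For every $T$ there is $\nu_*>0$ with the following property. For all large $R$, with probability at least $1-e^{-R^p}$, every sparse subset $Y$ of a Poisson sample of intensity $T$ on $\mathbb T_R$ is such that $A_Y$ has at least $|Y|-\epsilon R^p$ eigenvalues greater than $\nu_*$.

*Proof:* Apply Proposition 2 with a small $\gamma<1/C_0$, and set $\theta_Y=0$ when $Y$ is not sparse. Condition on the sample size $n$, so that the points $x_1,\dots,x_n$ are independent and uniform. For $I\subset\{1,\dots,n\}$, put

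$$Y_{I,i}=\{x_k:\ k\in I,\ k<i\},\qquad\Theta_I=\sum_{i\in I}\theta_{Y_{I,i}}(x_i).$$

Let $b=\ln(1/(C_0\gamma))$. Since $e^{b\theta}\le1+e^b\theta$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{b\Theta_I}\le2^n$. We sum over the $2^n$ sets $I$ and use $\mathbb E4^n=e^{3TR^p}$. For small $\gamma$,

$$\mathbb P\big(\max_I\Theta_I>\epsilon R^p/2\big)\le e^{(3T-b\epsilon/2)R^p}\le e^{-R^p}.$$

Outside this event, let $Y=\{x_i:i\in I\}$ be sparse. Its subsets are sparse too. By averaging over $j$, there is $\nu=\nu_j$ such that $v_{Y_{I,i},\nu}(x_i)\ge\nu^\gamma$ for all but $\epsilon R^p/2$ indices $i\in I$. The rank-one update formula gives

$$\det(I+A_Y/\nu)=\prod_{i\in I}\big(1+v_{Y_{I,i},\nu}(x_i)/\nu\big)\ge\nu^{-(1-\gamma)(|Y|-\epsilon R^p/2)} .$$

Suppose that exactly $r$ eigenvalues of $A_Y$ exceed $\nu$. Each such eigenvalue $\sigma$ contributes at most $e^\sigma/\nu$ to the determinant, and every other one contributes at most $2$. As $\operatorname{tr}A_Y=a|Y|$, the determinant is at most $e^{CR^p}\nu^{-r}$, with $C$ depending only on $|S_1|$. Hence

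$$r\ge(1-\gamma)(|Y|-\epsilon R^p/2)-CR^p/\ln(1/\gamma).$$

This is at least $|Y|-\epsilon R^p$ for small $\gamma$. Take $\nu_*=\nu_J$. ■

## IV. Sampling above the Landau density

### A. From most eigenvalues to all of them

Proposition 3 leaves a small proportion of the eigenvalues uncontrolled. To remove them, we observe that a function which nearly vanishes on the sample has many multiples which do the same. We need to know that these multiples are not themselves small.

**Proposition 4:** For all $b,\eta>0$ there is $\beta>0$ with the following property. If $f$ and $g$ are $R$-periodic trigonometric polynomials with frequencies in $[-b,b]^p$ and $[-\beta,\beta]^p$ respectively, then $\|fg\|_\infty\ge e^{-\eta R}\|f\|_\infty\|g\|_\infty$.

*Proof:* Normalize both norms to one. Choose $x_0,x_1$ with $|f(x_0)|=|g(x_1)|=1$ and $|x_1-x_0|_\infty\le R$. Let $F(\zeta)$ and $G(\zeta)$ be the restrictions of $f$ and $g$ to the complex line $x_0+\zeta(x_1-x_0)$. Their exponential types are at most $\sigma_F=2\pi pbR$ and $\sigma_G=2\pi p\beta R$.

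Fix $s\in(0,1)$, and let $M_s$ denote the mean over the circle $|\zeta|=s$. Subharmonicity gives $M_s\ln|F|\ge0$.

The function $U=\ln|G|-2\sigma_G$ is subharmonic and nonpositive for $|\zeta|\le2$. In the annulus $s<|\zeta|<2$, harmonic measure from the point $1$ dominates $c_s$ times the uniform law on the inner circle, for some $c_s>0$. Hence

$$-2\sigma_G=U(1)\le c_sM_sU\le c_sM_s\ln|G| .$$

Bernstein's inequality for $FG$ now yields

$$\ln\|fg\|_\infty\ge M_s\ln|FG|-(\sigma_F+\sigma_G)s\ge-2\sigma_G/c_s-(\sigma_F+\sigma_G)s .$$

Choose $s$ small, and then $\beta$ small. ■

Call a random set $X\subset\mathbb T_L$ *$(T,h,\rho,\epsilon)$-regular*, where $h\ge1/\epsilon$, if the following conditions hold.

1. $X$ is contained in a Poisson sample of intensity $T$.
2. To each cube of side $h$ is attached an event of probability at least $1-\epsilon$, on which the cube contains at least $\rho h^p$ points of $X$.
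3. Events attached to cubes that are disjoint in $\mathbb T_L$ are mutually independent.

Fix a nonempty compact set $S\subset\mathbb R^p$ and a density $\rho>|S|$. Choose $\alpha\in(0,1)$ and a set $S_1$ as in Section III such that

$$S+[-2\alpha,2\alpha]^p\subset S_1,\qquad|S_1|<\rho .$$

Put $S_0=S+[-\alpha,\alpha]^p$. Take $\beta\le\alpha$ from Proposition 4, with $\eta=\alpha/4$ and $[-b,b]^p\supset S_0$. Finally, set

$$\epsilon=\epsilon(S,\rho)=\beta^p/(5+2\rho).\tag{4}$$

This number does not depend on $T$ or $h$.

**Proposition 5:** Let $X$ be $(T,h,\rho,\epsilon)$-regular, with $\epsilon$ given by (4). Let $R\le L$ be a sufficiently large multiple of $h$, and let $Q$ be a cube of side $R$. With probability at least $1-2e^{-cR^p}$, every $R$-periodic trigonometric polynomial $f$ with frequencies in $S_0$ satisfies

$$\|f\|_\infty\le e^{\alpha R/2}\max_{X\cap Q}|f|.\tag{5}$$

*Proof:* Identify $Q$ with $\mathbb T_R$. By Hoeffding's inequality, with probability at least $1-e^{-2\epsilon^2(R/h)^p}$, at least a fraction $1-2\epsilon$ of the cells contain $\rho h^p$ or more points of $X$. Select $\lfloor(|S_1|-\epsilon)h^p\rfloor$ points in each such cell. This gives a sparse set $Y\subset X$ with

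$$|Y|\ge(1-2\epsilon)(|S_1|-2\epsilon)R^p .$$

For large $R$ we have $\dim V\le(|S_1|+\epsilon)R^p$. On the event of Proposition 3, the number of eigenvalues of $A_Y$ not exceeding $\nu_*$ is therefore at most $(4+2\rho)\epsilon R^p<(\beta R)^p$.

Suppose that $f$ violates (5), with $\|f\|_\infty=1$. Let $g$ range over the $R$-periodic trigonometric polynomials with frequencies in $[-\beta,\beta]^p$. The products $fg$ form a subspace of $V$ of dimension at least $(\beta R)^p$. On this subspace, the choice of $f$ and Proposition 4 give

$$\langle A_Yfg,fg\rangle\le|Y|e^{-\alpha R}\|g\|_\infty^2,\qquad a\|fg\|_2^2\ge\|fg\|_\infty^2\ge e^{-\alpha R/2}\|g\|_\infty^2 .$$

The Rayleigh quotient is thus at most $a|Y|e^{-\alpha R/2}$, which is less than $\nu_*$ for large $R$. By the min-max principle, this contradicts the eigenvalue count. ■

### B. The sampling theorem

Let $\mathcal B_S$ consist of the functions $\int_Se_\xi\,d\mu(\xi)$, where $\mu$ is a finite complex measure. Define $\Gamma(z)\in[0,\infty]$ as the least constant such that

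$$\sup_{|x-z|_\infty\le1}|g(x)|\le\Gamma(z)\sup_{y\in X}\frac{|g(y)|}{(1+|y-z|)^p}\qquad\text{for all }g\in\mathcal B_S.\tag{6}$$

**Theorem 1:** Let $p\ge2$, let $S$ be compact and nonempty, let $\rho>|S|$, and let $\epsilon$ be given by (4). For all $T,h$ there are $c,C$ with the following property. If $C\le L\le\infty$ and $X\subset\mathbb T_L$ is $(T,h,\rho,\epsilon)$-regular, then for every $z$,

$$\mathbb P(\ln\Gamma(z)>s)\le Ce^{-cs^p},\qquad0\le s\le L/2 .$$

*Proof:* We first transfer (5) to $\mathcal B_S$. With $q=\lfloor\alpha R\rfloor$, define the window

$$\psi(x)=\prod_{i=1}^p\Big(\frac{\sin(2\pi\alpha x_i/q)}{2\pi\alpha x_i/q}\Big)^q,\qquad|\psi(x)|\le\min\Big\{1,\Big(\frac R{2\pi|x|_\infty}\Big)^q\Big\}.\tag{7}$$

Its spectrum lies in $[-\alpha,\alpha]^p$. For large $R$, we have $\psi\ge1/2$ on $[-1,1]^p$.

Suppose that (5) holds for the cube $Q$ of side $R$ centered at $z$. For $g\in\mathcal B_S$, put

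$$W(z)=\sup_x\frac{|g(x)|}{(1+|x-z|)^{p+1}},\qquad f(x)=\sum_{k\in\mathbb Z^p}g(x+Rk)\,\psi(x+Rk-z).$$

By Poisson summation, $f$ is an $R$-periodic trigonometric polynomial with frequencies in $S_0$. For $x\in Q$ and large $R$, the terms with $k\ne0$ total at most

$$W(z)\sum_{k\ne0}(CR|k|_\infty)^{p+1}(\pi|k|_\infty)^{-q}\le e^{-\alpha R}W(z).$$

Applying (5) to $f$ gives

$$\sup_{|x-z|_\infty\le1}|g(x)|\le2e^{\alpha R/2}\max_{X\cap Q}|g|+4e^{-\alpha R/2}W(z).\tag{8}$$

We now absorb the last term. Regularity is invariant under translation, so it suffices to bound $\Gamma(0)$. Let $\mathcal Z=(L/\lceil L\rceil)\mathbb Z^p$, or $\mathcal Z=\mathbb Z^p$ if $L=\infty$. Let $d(z)\le|z|$ be the distance from $z$ to the origin in $\mathbb T_L$.

Fix a large $s\le L/2$. For $z\in\mathcal Z$, let $R_z$ be the least multiple of $h$ that is at least $s+\ln(1+d(z))$. Then $R_z\le L$ when $L$ is large. By Proposition 5, inequality (8) holds with $R=R_z$ for all $z\in\mathcal Z$, except with probability at most

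$$\sum_{z\in\mathcal Z\bmod L}2e^{-c(s+\ln(1+d(z)))^p}\le Ce^{-cs^p}.$$

Here we used $p\ge2$.

Let $U=\sup_{y\in X}|g(y)|(1+|y|)^{-p}$. We have

$$W(z)\le(1+|z|)^{p+1}W(0),\qquad\max_{X\cap Q}|g|\le CR_z^p(1+|z|)^pU,$$

and $R_z^pe^{\alpha R_z/2}\le Ce^{R_z}\le Ce^s(1+|z|)$. Divide (8) by $(1+|z|)^{p+1}$ and take the supremum over $\mathcal Z$. This gives

$$W(0)\le Ce^sU+Ce^{-\alpha s/2}W(0).$$

Since $g$ is bounded, $W(0)$ is finite. For large $s$ it follows that $W(0)\le2Ce^sU$, and so $\Gamma(0)\le C'e^s$. Adjusting $c$ and $C$ gives the statement. ■

Two consequences hold for finite $L\to\infty$. A union bound gives, w.h.p.,

$$\max_{z\in\mathcal Z}\Gamma(z)\le\exp(C(\ln L)^{1/p}).\tag{9}$$

Also, $\min(\Gamma(z),e^{L/2})$ has a bounded second moment, because $p\ge2$. By (9) and Markov's inequality, for each $\delta>0$ and all large $L$, with probability at least $1-\delta$,

$$L^{-p}\sum_{z\in\mathcal Z\bmod L}\Gamma(z)^2\le C/\delta.\tag{10}$$

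### C. Connection to random Fourier matrices

The following application also shows that the exponent $1/p$ in (9) cannot be improved.

**Corollary 1:** Fix $p\ge2$, a convex body $S\subset\mathbb R^p$ and $\varepsilon>0$. Let $\Omega=\mathbb Z^p\cap LS$ and $N=|\Omega|$. Draw $n=\lceil(1+\varepsilon)N\rceil$ independent uniform points $u_i\in\mathbb T_1$. As $L\to\infty$, w.h.p., the least singular value $\sigma$ of $n^{-1/2}(e_\xi(u_i))_{i\le n,\,\xi\in\Omega}$ satisfies

$$\exp(-C(\ln N)^{1/p})\le\sigma\le\exp(-c(\ln N)^{1/p}).$$

*Proof:* Dilate the torus by $L$. W.h.p., the nodes contain a Poisson sample of intensity $(1+\varepsilon/2)|S|$. That sample is regular for $\rho=(1+\varepsilon/4)|S|$ and large $h$. For $L$-periodic $g\in\mathcal B_S$, square (6) and sum over $z\in\mathcal Z\bmod L$. We obtain

$$\int_{\mathbb T_L}|g|^2\le C\max_z\Gamma(z)^2\sum_i|g(Lu_i)|^2 .$$

With (9), this is the lower bound.

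The nodes are also w.h.p. contained in a Poisson sample of a fixed intensity $T'$. Put $R=(\ln L/T')^{1/p}$. Each of $\lfloor L/R\rfloor^p$ disjoint cubes of side $R$ is empty independently with probability $1/L$. So w.h.p. one of them is empty; call its center $z$. Moreover, w.h.p. no cell of the grid $\mathcal Z$ contains more than $\ln L$ nodes.

Choose a cube $\xi_0+[-\alpha,\alpha]^p\subset S$. Let $g$ be the $L$-periodization of $e_{\xi_0}\psi(\cdot-z)$, with $\psi$ as in (7). Then $\int_{\mathbb T_L}|g|^2\ge c$, whereas

$$\sum_i|g(Lu_i)|\le CR^p\pi^{-q}\ln L\le e^{-\alpha R}.$$

This is the upper bound. ■

## V. The coherence criterion as a principal component technique

### A. Density of the dictionary

Put $L=(1-\mu_0)^{-1/2}$ and dilate $\mathcal U$ by $L$. For every kernel considered below, there is a Euclidean norm $|\cdot|_\kappa$ with the following property. As $\mu_0\to1$, the region excluded by an atom lies between the $|\cdot|_\kappa$-balls of radii $1-o(1)$ and $1+o(1)$ around it. In this subsection, distances refer to that norm.

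Let the inputs arrive at the times of a Poisson clock of rate $L^p$. They then form a Poisson process of intensity $w(x/L)\,dx\,dt$. Write $X_t$ for the dictionary at time $t$, and $m_t$ for its size.

The limiting model is random sequential adsorption on $\mathbb R^p$, with unit intensity and unit exclusion radius. Let $\rho(t)$ be its mean density at time $t$, and let $\rho_*=\lim_{t\to\infty}\rho(t)$. This limit is positive, and it is finite by a packing bound. Laws of large numbers for this model are due to Penrose and Yukich [19], [20]. We use their localization by chains of earlier arrivals to prove the version needed here.

**Proposition 6:** As $\mu_0\to1$, we have $m_\infty/L^p\to\rho_*$ in probability. Moreover, for all $\rho<\rho_*$ and $\epsilon>0$ there are $t,T,h$ such that $m_t\ge\rho L^p$ w.h.p. and, on the torus, $X_t$ is $(T,h,\rho,\epsilon)$-regular for all large $L$.

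*Proof:* *Finite times.* Fix $t$ and put $T=t\max w$. After adding independent points, the inputs received by time $t$ lie in a Poisson sample of intensity $T$.

The *ancestors* of an input are the inputs reached from it by chains with decreasing arrival times and steps of length at most $2$. They determine whether it is admitted. The expected number of $k$-step chains from a given input is at most $(CT)^k/k!$.

Call an input *interior* to a cube $Q$ if it and all its ancestors are at distance greater than $2$ from the complement of $Q$. Let $Z_Q$ count the interior inputs admitted by time $t$. This count depends only on the inputs in $Q$. If $Q$ has side $h_0$, then for every $k$ the expected number of its other inputs is at most

$$CT\big(k/h_0+(CT)^k/k!\big)h_0^p .$$

That expectation is thus at most $\omega h_0^p$, where $\omega\to0$ as $h_0\to\infty$. The same estimate holds in the limiting model.

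Fix $h_0$, and let $w_Q$ be a value of $w(\cdot/L)$ on $Q$. Couple the inputs in $Q$ with a homogeneous process of intensity $w_Q$. With probability $1-o(1)$, uniformly in $Q$, the two coincide and two inputs exclude each other exactly when their distance is less than one. All counts are dominated by a fixed Poisson variable, so

$$h_0^{-p}\,\mathbb EZ_Q=\rho(tw_Q)+O(\omega)+o(1).\tag{11}$$

Choose $t$ with $\rho(t\min w)>\rho$, and then $h_0$ large. Counts in disjoint cubes are independent and have bounded variances. Chebyshev's inequality gives regularity when $h$ is a large multiple of $h_0$. Applied to the whole domain, it gives $m_t\ge\rho L^p$ w.h.p. Equation (11) also gives $\mathbb Em_t\le(\rho_*+o(1))L^p$ for every fixed $t$.

*Late admissions.* Fix $\eta>0$ and $t_1=1$. Given $t_j$, choose $\delta_j\in(0,1/10)$ and then $t_{j+1}$ as follows.

- Call a set of $2$ to $p+1$ inputs received by time $t_j$ *critical* if its smallest enclosing ball has radius in $[1-\delta_j,1+2\delta_j]$. Choose $\delta_j$ so that the expected number of critical sets is at most $\eta L^p$. This is possible because the $k$-tuples with one point fixed and enclosing radius at most $s$ have volume $c_ks^{p(k-1)}$.
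- Choose $t_{j+1}$ so that any ball of radius $\delta_j$ in the domain receives an input during $(t_j,t_{j+1}]$ with probability at least $1/2$.

Since $m_\infty\le CL^p$, some $j\le J:=\lceil1/\eta\rceil$ satisfies $\mathbb E(m_{t_{j+1}}-m_{t_j})\le C\eta L^p$. Write $\delta=\delta_j$ and $d(z)=\operatorname{dist}(z,X_{t_j})$. Take $L$ so large that the excluded region lies between the balls of radii $1\pm\delta$.

Divide the domain into $O(L^p)$ congruent cells of diameter between $1/4$ and $1/2$. Each holds at most one atom. On the cube, discard the $O(L^{p-1})$ cells within distance $4$ of the boundary. We count the cells that receive an atom after time $t_j$.

First consider the cells that lie within distance $1$ of a point $z$ with $d(z)>1+2\delta$. With conditional probability at least $1/2$, an input falls within $\delta$ of $z$ during $(t_j,t_{j+1}]$. It is either admitted or excluded by another new atom. Each new atom accounts in this way for a bounded number of cells. The expected number of these cells is therefore at most $C\eta L^p$.

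Now suppose that any other cell receives an atom $x$ after time $t_j$. Then $d(x)\ge1-\delta$, and $d\le1+2\delta$ on the unit ball around $x$. On that ball, maximize

$$d(z)^2-|z-x|_\kappa^2=\min_{y\in X_{t_j}}\big(|z-y|_\kappa^2-|z-x|_\kappa^2\big).$$

A maximizer $z$ has $|z-x|_\kappa^2\le9\delta<1$, so it is interior. The functions in the minimum are affine in $z$, with gradients $2(x-y)$. Hence $x$ is a convex combination $\sum_ic_iy_i$ of atoms nearest to $z$. By Carathéodory's theorem, $p+1$ atoms suffice.

The enclosing radius of these atoms is at most $d(z)\le1+2\delta$. Its square is at least $\sum_ic_i|y_i-x|_\kappa^2\ge(1-\delta)^2$. They thus form a critical set, and each critical set accounts for a bounded number of cells.

Altogether, $\mathbb Em_\infty\le\mathbb Em_{t_J}+(C\eta+o(1))L^p$, with $C$ independent of $\eta$. Hence $\limsup\mathbb Em_\infty/L^p\le\rho_*$. Combined with the lower bound in probability, this proves the convergence. ■

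### B. Periodic kernels

Consider a unit-norm kernel on the torus,

$$\kappa(u,v)=\sum_{\xi\in\mathbb Z^p}\hat k(\xi)e_\xi(u-v),\qquad\sum_\xi|\xi|^2\hat k(\xi)<\infty,\tag{12}$$

where $\hat k(\xi)$ is a positive nonincreasing function of some norm $\|\xi\|$. Then $|\kappa(u,0)|<1$ for $u\ne0$. Near the origin, $\kappa(u,0)=1-(1+o(1))|u|_\kappa^2$, where $|u|_\kappa^2=2\pi^2\sum_\xi\hat k(\xi)(\xi\cdot u)^2$. Proposition 6 therefore applies.

**Theorem 2:** Let $p\ge2$, let $\kappa$ be as in (12), and let the inputs be i.i.d. with a continuous positive density. For all $\varepsilon,\delta\in(0,1)$ there is $C$ such that the following holds with probability at least $1-\delta$ when $\mu_0$ is close enough to one. For every $n\ge C(1-\mu_0)^{-p/2}$, with $N=\lfloor(1-\varepsilon)m\rfloor$,

$$\tau_m\le\int\mathcal E\,w\le C\tau_N,\qquad\max_u\mathcal E(u)\le e^{C(\ln m)^{1/p}}\tau_N.\tag{13}$$

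If moreover $\hat k(\xi)$ is proportional to $\exp(-b\|\xi\|^a)$ with $a,b>0$, then w.h.p., as $\mu_0\to1$ and $n(1-\mu_0)^{p/2}\to\infty$,

$$\max_u\mathcal E(u)\le\lambda_{N+1}/m.\tag{14}$$

*Proof:* Let $S$ be the centered $\|\cdot\|$-ball of volume $(1-\varepsilon/2)\rho_*$, and put $\rho=(1-\varepsilon/4)\rho_*$. Take $\epsilon$ from (4), and then $t,T,h$ from Proposition 6. Theorem 1 applies to $X_t$.

W.h.p., at most $2tL^p$ inputs arrive by time $t$. For all $n\ge2tL^p$, the dictionary then contains $X_t$, and $\rho L^p\le m\le m_\infty$ w.h.p.

The set $\Omega=\mathbb Z^p\cap LS$ has $(|S|+o(1))L^p$ elements, so $|\Omega|\ge(1-\varepsilon)m_\infty\ge N$ w.h.p. It carries the $|\Omega|$ largest Fourier coefficients. By the min-max principle, $\lambda_j$ lies between $\min w$ and $\max w$ times the $j$-th largest coefficient. Consequently,

$$\Delta:=\sum_{\xi\notin\Omega}\hat k(\xi)\le\tau_N/\min w .$$

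Let $f$ vanish on $\mathcal D$, with $\|f\|_{\mathcal H}^2=\sum_\xi|\hat f(\xi)|^2/\hat k(\xi)\le1$. Let $g$ be the part of its Fourier series indexed by $\Omega$. The Cauchy–Schwarz inequality gives $\|f-g\|_\infty\le\sqrt\Delta$, and hence $|g|\le\sqrt\Delta$ on $\mathcal D$. Since $g(\cdot/L)\in\mathcal B_S$, relations (1) and (6) give

$$\mathcal E(u)\le(1+\Gamma(z))^2\Delta\qquad\text{whenever }|Lu-z|_\infty\le1 .$$

Now (13) follows from (2), (9) and (10).

For the stated spectra, counting lattice points gives $\ln\lambda_j\sim\ln\tau_j\sim-b'j^{a/p}$ for some $b'>0$. Applying (13) with $\varepsilon/2$ and an arbitrary $\delta$ yields (14). ■

Since $\lambda_{N+1}\le\tau_N$, inequality (14) places the worst-case error of the dictionary below the mean error of kernel-PCA with $(1-\varepsilon)m$ axes. By (2), it also implies

$$\sum_{j\le(1-\varepsilon)m}\|(I-P_{\mathcal D})\Psi_j\|_{\mathcal H}^2\le1/m .$$

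The input density need not be uniform because the coherence rule flattens it: the dictionary has limiting density $\rho_*$ everywhere.

### C. The Gaussian kernel on a cube

Theorem 1 does not cover a domain with a boundary. For the Gaussian kernel, the eigenvalues decay so fast that a cruder form of the same argument suffices. We use the Remez inequality of Brudnyi and Ganzburg [21]: a nonzero polynomial $P$ of degree at most $d$ satisfies

$$\big|\{u\in[0,1]^p:\ |P(u)|\le\omega\|P\|_\infty\}\big|\le4p\,\omega^{1/d}.\tag{15}$$

Here and below, norms of polynomials are taken on the cube.

**Theorem 3:** Let $p\ge2$ and $\kappa(u,v)=\exp(-|u-v|^2/\beta_0)$, with $\beta_0$ fixed. Let the inputs be i.i.d. with a continuous positive density on $[0,1]^p$. For each $\varepsilon\in(0,1)$, inequality (14) holds w.h.p. with $N=\lfloor(1-\varepsilon)m\rfloor$, as $\mu_0\to1$ and $n(1-\mu_0)^{p/2}\to\infty$.

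*Proof:* Proposition 6 applies with $|u|_\kappa^2=|u|^2/\beta_0$. Let $\Pi_d$ be the space of polynomials of total degree at most $d$. Take the largest $d$ and the smallest $d'$ such that

$$M:=\dim\Pi_d\le(1-\varepsilon/4)\rho_*L^p,\qquad\dim\Pi_{d'}\ge(1-\varepsilon/2)\rho_*L^p .$$

Then $q=\lfloor(d-d')/2\rfloor\ge cd$. By Proposition 6, w.h.p. we have $N+1\le\dim\Pi_{d'}$, and $\mathcal D$ contains a set $Y$ of $M$ points taken from at most $CM$ independent uniform points.

Evaluate the orthonormal Legendre basis of $\Pi_d$ at $M$ independent uniform points $u_i$. The resulting determinant has absolute value at least $\prod_i|P_i(u_i)|$, where the coefficient vector of $P_i$ is a unit vector orthogonal to the earlier rows. Since $\|P_i\|_\infty\ge1$, inequality (15) and successive conditioning give $\mathbb E|\det|^{-1/(2d)}\le C^M$. Apply Markov's inequality and a union bound over all subsets of the uniform points. W.h.p., the evaluation matrix of $Y$ has

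$$|\det|\ge C^{-dM}.\tag{16}$$

All its singular values are at most $C^d$.

Let $P\in\Pi_{d-q}$ have $\|P\|_\infty=1$ and $\max_Y|P|=\omega$. Applying (15) to both factors gives $\|PG\|_2\ge C^{-d}\|G\|_\infty$ for all $G\in\Pi_q$. At least $\dim\Pi_q\ge cM$ singular values are therefore at most $C^d\omega$. Comparison with (16) shows that

$$\|P\|_\infty\le C^d\max_Y|P|\qquad\text{for all }P\in\Pi_{d-q}.\tag{17}$$

The functions $e^{-|u|^2/\beta_0}\big((2/\beta_0)^{|k|_1}/k!\big)^{1/2}u^k$, indexed by multi-indices $k$, form an orthonormal basis of $\mathcal H$ [22]. A function of norm at most one can thus be written $e^{-|u|^2/\beta_0}(P+r)$, where $P\in\Pi_{d-q}$ and

$$\|r\|_\infty^2\le\sum_{j>d-q}\frac{(2p/\beta_0)^j}{j!}\le\frac{C^d}{(d-q)!}.$$

If the function vanishes on $Y$, then $P=-r$ on $Y$. Relations (1) and (17) give $\max_u\mathcal E(u)\le C^d/(d-q)!$.

Finally, the monomial coefficients of $P\in\Pi_{d'}$ are at most $C^d\|P\|_2$, as its Legendre expansion shows. Hence $\|e^{-|u|^2/\beta_0}P\|_{\mathcal H}^2\le C^d\,d'!\,\|P\|_2^2$. The min-max principle gives $\lambda_{N+1}\ge C^{-d}/d'!$. The ratio $(d-q)!/d'!\ge(d')^q$ grows faster than $mC^d$ for every $C$, which proves (14). ■

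### D. The role of randomness

These conclusions do not follow from the separation and covering properties of the dictionary alone.

**Proposition 7:** Let $p=2$, let $w=1$, and let $\hat k(\xi)$ be proportional to $e^{-b|\xi|^2}$. There are thresholds $\mu_0\to1$ and deterministic streams whose dictionary can admit no further input and is orthogonal to a principal axis of rank $(\pi/4+o(1))m$.

*Proof:* Let $q$ be a large even integer. Choose $\mu_0$ so that the excluded region is asymptotically a disk of radius $0.9/q$. Start the stream with the grid $q^{-1}\mathbb Z^2$. All its $m=q^2$ points are admitted. Every later input is within $1/(\sqrt2q)$ of the grid, and is rejected.

The function $\sin(\pi qx_1)$ of $x\in\mathcal U$ vanishes on the grid, so it is orthogonal to the dictionary in $\mathcal H$. After normalization, it is a principal axis of frequency $(q/2,0)$. Its rank is $(\pi/4+o(1))q^2$. ■

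## VI. Conclusion

For random inputs and the Gaussian-type kernels studied here, the coherence criterion reaches the accuracy of kernel-PCA with asymptotically the same model order. It does so with $m$ kernel evaluations per sample and no matrix computation. In the periodic case, the reason is that Landau's density, which is only necessary for general point sets, is also the threshold for regular subsets of a random sample.

The results are asymptotic in fixed dimension, and the compactness step in Proposition 2 leaves the constants unspecified. They concern the span of the dictionary, and say nothing about the convergence speed of an adaptive filter built on it. Explicit constants, dependent inputs, and general kernels on domains with a boundary are not treated here.
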